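\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,latexsym,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\sloppy

\title{A Short Proof of the Decoupling Inequality\\
for Functions of Normal Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
{\small
The Grigoriev--Molchanov inequality for a sum of centered square-integrable
functions of jointly normal standard vectors is proved, with the best
constants, by differentiating a finite-dimensional eigenvalue equation once.
}
\end{abstract}

\section{Results}

In \cite{GM2} Grigoriev and Molchanov obtained a decoupling estimate in the
following setting. The column vectors $\bar Y_\alpha\in\mathbb{R}^{d_\alpha}$,
$\alpha=1,\dots,N$, are jointly normal, and each of them is standard normal.
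Their joint covariance matrix $R$, which may be singular, consists of the blocks
$$
R^{\alpha,\beta}:=\E\,\bar Y_\alpha\bar Y_\beta^T,
\qquad R^{\alpha,\alpha}=I_{d_\alpha}.
$$
Call a measurable function $\varphi_\alpha:\mathbb{R}^{d_\alpha}\to\mathbb{R}$
\emph{centered} if $\E\varphi_\alpha(\bar Y_\alpha)=0$, and
\emph{square-integrable} if $\|\varphi_\alpha(\bar Y_\alpha)\|_2<\infty$.
(Joint normality and square-integrability are tacit in \cite{GM2}.
Infinite norms are covered by the remark at the end of this note.)

\begin{Theorem}[\cite{GM2}]\label{ThGM}
Let $s^*_{\alpha,\beta}$ be the largest singular value of $R^{\alpha,\beta}$
if $\alpha\neq\beta$, and let $s^*_{\alpha,\alpha}=0$. Write $\sigma_0$ for the
largest eigenvalue of the symmetric matrix $(s^*_{\alpha,\beta})$. Then any
centered square-integrable $\varphi_1,\dots,\varphi_N$ satisfy
\begin{equation}\label{decoup}
C_-\sum_{\alpha=1}^N\|\varphi_\alpha(\bar Y_\alpha)\|_2^2
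\le
\Big\|\sum_{\alpha=1}^N\varphi_\alpha(\bar Y_\alpha)\Big\|_2^2
\le
C_+\sum_{\alpha=1}^N\|\varphi_\alpha(\bar Y_\alpha)\|_2^2
\end{equation}
with $C_\pm=1\pm\sigma_0$.
\end{Theorem}

We give a short proof of this theorem, which yields the sharp form at no extra
cost.

\begin{Theorem}\label{ThSharp}
Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest eigenvalues
of $R$. Under the same assumptions, \eqref{decoup} holds with
$C_\pm=\lambda_\pm$, and each of these constants is attained by linear
functions. Moreover,
\begin{equation}\label{compare}
1-\sigma_0\le\lambda_-\le\lambda_+\le1+\sigma_0 .
\end{equation}
\end{Theorem}

Our contribution is the proof rather than the statement. The cases $N=2$ and
$d_1=\dots=d_N=1$ of Theorem~\ref{ThSharp} were settled in \cite{GM1} by Hermite
expansions; for the second case see also Guo and Zhang \cite{GZ}. The general
case can be extracted from the H\"older and reverse H\"older inequalities of
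Chen, Dafnis and Paouris \cite[Theorem~1]{CDP}, by applying them to
$e^{\varepsilon\varphi_\alpha}$ with bounded $\varphi_\alpha$ and letting
$\varepsilon\to0$. Those inequalities are proved by iterating a Gaussian
integration by parts estimate, or by interpolation along the
Ornstein--Uhlenbeck semigroup.

The shortest earlier route to Theorem~\ref{ThGM} that we know bounds each cross
term by the vector form of Gebelein's maximal correlation inequality
\cite{Geb,KR}. All the difficulty then lies in that inequality. In \cite{GM2}
it is obtained by passing to canonical coordinates and computing covariances of
multidimensional Hermite polynomials. One can instead quote the spectral theory
of Gaussian Markov operators \cite[Theorem~1.2.6]{Pey}. There are also proofs
for two scalar variables that avoid explicit Hermite polynomials \cite{PX,CC},
but to reach vectors they need canonical coordinates and a tensorization
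theorem.

The proof below treats all $N$ vectors and both bounds at once. It uses no
orthogonal expansion, canonical coordinates, tensorization, interpolation or
integration by parts. Two facts about the normal law enter: polynomials are
dense in $L_2$, and uncorrelated jointly normal vectors are independent.

The ingredients have their own history. The operator $T$ below is that of the
additive principal components of Donnell, Buja and Stuetzle \cite{DBS}.
Preservation of polynomial degree under conditioning is the basis of the method
of Papadatos and Xifara \cite{PX}. Bounding an eigenvalue through the gradient
of an eigenfunction is the classical idea of Lichnerowicz, familiar from the
Bakry--\'Emery theory \cite{BGL}, and the quadratic form of $R$ evaluated on
gradients also occurs in \cite{CDP}. We have not found these ingredients
combined in this way elsewhere.

\section{Proof of Theorems \ref{ThGM} and \ref{ThSharp}}

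Polynomials are dense in $L_2$ of the standard normal law,\footnote{If
$f(\bar Y_\alpha)\in L_2$ is orthogonal to all polynomials in $\bar Y_\alpha$,
then $\E f(\bar Y_\alpha)e^{i\bar t^T\bar Y_\alpha}=0$ for all $\bar t$: expand
the exponential, using the integrable majorant
$|f(\bar Y_\alpha)|e^{|\bar t|\,|\bar Y_\alpha|}$. Hence $f=0$ a.e.\ by
uniqueness of the Fourier transform.}
so, after subtracting means, centered polynomials approximate every centered
square-integrable function. All three expressions in \eqref{decoup} are
continuous in $L_2$. We may therefore fix $n\ge1$ and work in the
finite-dimensional space $H$ of tuples $\varphi=(\varphi_1,\dots,\varphi_N)$ of
centered polynomials of degree at most $n$, with the inner product
$$
\langle\varphi,\psi\rangle:=
\sum_{\alpha}\E\,\varphi_\alpha(\bar Y_\alpha)\psi_\alpha(\bar Y_\alpha).
$$

The vector $\bar Z_{\alpha,\beta}:=\bar Y_\beta-R^{\beta,\alpha}\bar Y_\alpha$
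is uncorrelated with $\bar Y_\alpha$, hence independent of it. Thus for every
polynomial $f$ on $\mathbb{R}^{d_\beta}$
\begin{equation}\label{regr}
\E\big[f(\bar Y_\beta)\,\big|\,\bar Y_\alpha=\bar x\big]
=\E f(R^{\beta,\alpha}\bar x+\bar Z_{\alpha,\beta}).
\end{equation}
For $\varphi\in H$ put
\begin{equation}\label{defT}
(T\varphi)_\alpha(\bar x):=
\sum_{\beta}\E\,\varphi_\beta(R^{\beta,\alpha}\bar x+\bar Z_{\alpha,\beta}).
\end{equation}
This is a polynomial in $\bar x$ of degree at most $n$. By \eqref{regr} it is
the conditional expectation of $\sum_\beta\varphi_\beta(\bar Y_\beta)$ given
$\bar Y_\alpha=\bar x$. In particular it is centered, so $T$ maps $H$ into $H$,
and
$$
\langle T\varphi,\psi\rangle=
\E\Big[\sum_{\beta}\varphi_\beta(\bar Y_\beta)
\sum_{\alpha}\psi_\alpha(\bar Y_\alpha)\Big].
$$
Hence $T$ is symmetric, and \eqref{decoup} reads
$C_-\langle\varphi,\varphi\rangle\le\langle T\varphi,\varphi\rangle
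\le C_+\langle\varphi,\varphi\rangle$.
To obtain it with $C_\pm=\lambda_\pm$, it is enough to show that every
eigenvalue of $T$ lies in $[\lambda_-,\lambda_+]$.

Let $\mu\varphi=T\varphi$ with $\varphi\neq0$. Set
$\bar V_\alpha:=(\nabla\varphi_\alpha)(\bar Y_\alpha)$, and stack these columns
into one vector $\bar V$. A nonzero centered polynomial is not constant, so
$0<\E|\bar V|^2<\infty$. Differentiate the polynomial identity
$\mu\varphi_\alpha=(T\varphi)_\alpha$. Since
$(R^{\beta,\alpha})^T=R^{\alpha,\beta}$, the chain rule in \eqref{defT} gives
$$
\mu\nabla\varphi_\alpha(\bar x)=
\sum_\beta R^{\alpha,\beta}\,
\E(\nabla\varphi_\beta)(R^{\beta,\alpha}\bar x+\bar Z_{\alpha,\beta}).
$$
By \eqref{regr}, this means that
$\mu\bar V_\alpha=\sum_\beta R^{\alpha,\beta}\,\E[\bar V_\beta\,|\,\bar Y_\alpha]$.
Multiply by $\bar V_\alpha^T$, which is a function of $\bar Y_\alpha$, take
expectations and sum over $\alpha$:
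$$
\mu\,\E|\bar V|^2=\E\,\bar V^TR\,\bar V .
$$
Since $\lambda_-|\bar V|^2\le\bar V^TR\,\bar V\le\lambda_+|\bar V|^2$ pointwise,
we get $\lambda_-\le\mu\le\lambda_+$, as required.

Finally, let $\bar v$ be a nonrandom unit vector with blocks
$\bar v_\alpha\in\mathbb{R}^{d_\alpha}$. For
$\varphi_\alpha(\bar x)=\bar v_\alpha^T\bar x$ the inequality \eqref{decoup}
becomes $C_-\le\bar v^TR\,\bar v\le C_+$, so the constants $\lambda_\pm$ are
attained at eigenvectors of $R$. Also,
$$
|\bar v^TR\,\bar v-1|
=\Big|\sum_{\alpha\neq\beta}\bar v_\alpha^TR^{\alpha,\beta}\bar v_\beta\Big|
\le\sum_{\alpha,\beta}s^*_{\alpha,\beta}|\bar v_\alpha|\,|\bar v_\beta|
\le\sigma_0 .
$$
This gives \eqref{compare}, and both theorems follow. $\Box$

\begin{Remark}
The proof used only that each pair $(\bar Y_\alpha,\bar Y_\beta)$ is jointly
normal. Under full joint normality, both theorems also extend to centered
functions with infinite norms, with the convention $0\cdot\infty=0$.

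Indeed, let $\|\varphi_1(\bar Y_1)\|_2=\infty$ and
$F:=\sum_\alpha\varphi_\alpha(\bar Y_\alpha)$. The only thing to check is that
$\lambda_->0$ forces $\|F\|_2=\infty$. Write $\bar Y_1=\bar W+\bar Z$ with
$\bar W=\E[\bar Y_1\,|\,\bar Y_2,\dots,\bar Y_N]$, and put
$\bar Y_1'=\bar W+\bar Z'$, where $\bar Z'$ is a copy of $\bar Z$ independent of
all the $\bar Y_\alpha$. Replacing $\bar Y_1$ by $\bar Y_1'$ preserves the law
of $F$, so $\|\varphi_1(\bar Y_1)-\varphi_1(\bar Y_1')\|_2\le2\|F\|_2$.
As $\lambda_->0$, the vector $\bar Z$ is nondegenerate, and so the covariance
matrix of $(\bar Y_1,\bar Y_1')$ has smallest eigenvalue $c>0$. Let
$g_M=\max(-M,\min(\varphi_1,M))$. Theorem~\ref{ThSharp}, applied to this pair
and the functions $\pm(g_M-\E g_M(\bar Y_1))$, gives
$$
2c\,\mathsf{Var}\,g_M(\bar Y_1)
\le\|g_M(\bar Y_1)-g_M(\bar Y_1')\|_2^2\le4\|F\|_2^2,
$$
and the left-hand side tends to infinity with $M$.
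\end{Remark}

\end{document}
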